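\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\NAG}{\texttt{NAG}}
\allowdisplaybreaks

\begin{document}
\title{On Underdamped Nesterov's Acceleration without Minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known rates of Nesterov's accelerated gradient method (\NAG) with momentum $(k-1)/(k+r)$ deteriorate as $r$ decreases from $2$ to the frictionless value $-1$. We show that this order is reversed on log-sum-exp functions whose infimum is not attained, such as those arising from logistic regression with partly separable data and from degenerate matrix scaling. For $r\ge0$ the objective error decays at best polynomially. For $-1<r<0$ it has the exact order $\exp(-\kappa k^{|r|})$. In the critical case $r=-1$, \NAG{} with any constant step size $s\le1/L$ converges linearly on every log-sum-exp function that is bounded below, from every initial point. The proof uses a Lyapunov function centred far from the set of good solutions, together with the gradient-correction term of the high-resolution framework. It also gives an explicit $O(1/k^2)$ bound for all $-1\le r\le0$ and an explicit lower bound on $\kappa$, whose exponential dependence on the inverse margin is shown to be unavoidable. The argument extends to objectives that are unbounded below and to FISTA for separable classification under conic constraints.
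\end{abstract}

\section{Introduction}

Many problems of estimation and scaling require the minimization of a \emph{log-sum-exp function}
\begin{equation}\label{lse}
f(x)=\log\sum_{i=1}^n c_i e^{-\ip{a_i}{x}},\qquad c_i>0,\quad a_i,x\in\R^d .
\end{equation}
This class is closed under sums and contains the linear functions. It therefore covers binary and multinomial logistic regression, maximum likelihood in finite exponential families, unconstrained geometric programming and matrix scaling. A positive factor in front of $f$ can be absorbed in the step size. We apply to \eqref{lse} the accelerated gradient method (\NAG) of Nesterov~\cite{nesterov}, in the form
\begin{equation}\label{nag}
\left\{\begin{aligned}
x_k&=y_{k-1}-s\nabla f(y_{k-1}),\\
y_k&=x_k+\beta_k(x_k-x_{k-1}),\qquad \beta_k=\frac{k-1}{k+r},
\end{aligned}\right.
\end{equation}
where $y_0=x_0$ and $r\ge-1$. For $r=-1$ we set $\beta_k=1$ for every $k\ge1$.

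\subsection{Motivation}

The number $r+1$ is a friction coefficient. This is seen in the low-resolution equation of~\cite{sbc},
\begin{equation}\label{low}
\ddot X+\frac{r+1}{t}\dot X+\nabla f(X)=0,
\end{equation}
and in the high-resolution equation studied by Chen, Shi and Yuan~\cite{csy},
\begin{equation}\label{high}
\ddot X+\frac{r+1}{t}\dot X+\Big[1+\frac{(r+1)\sqrt s}{2t}\Big]\nabla f(X+\sqrt s\dot X)=0 .
\end{equation}

\subsubsection{Objectives with a minimizer}

For a smooth convex function with a minimizer, the objective error of \NAG{} is $O(k^{-2})$ when $r\ge2$ and $O(k^{-2(r+1)/3})$ in the underdamped range $-1<r<2$~\cite{acr,csy}. Chen, Shi and Yuan also treat the critical case $r=-1$. There \eqref{low} conserves energy, but they show that \eqref{high} and \NAG{} still dissipate it through the gradient correction. Both their bounds and their experiments become worse as $r$ decreases. This leaves open whether there is anything to gain from underdamping.

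\begin{tcolorbox}
\begin{itemize}
\item Is there a standard class of problems on which less friction gives a better rate?
\end{itemize}
\end{tcolorbox}

\subsubsection{Objectives without a minimizer}

Friction serves to stop the iterates at a minimizer, and \eqref{lse} often has none. This happens in logistic regression under complete or quasi-complete separation~\cite{aa}, and for matrices that can be scaled approximately but not exactly. These instances are slow for the usual methods. Comparison with a point of norm $O(\log k)$ gives $O(k^{-1}\log^2k)$ for gradient descent and $O(k^{-2}\log^2k)$ for \NAG{} with $r=2$. Sinkhorn's algorithm loses its linear rate on them~\cite{soules,achilles}.

A particle without friction can travel to infinity at constant speed, and this might be much faster. There are two obstacles. The particle could end up moving parallel to a hyperplane $\ip{a_j}{x}=0$ that it needs to leave behind. It could also keep oscillating in the directions in which the solution is finite.

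\begin{tcolorbox}
\begin{itemize}
\item How fast does underdamped \NAG{} minimize \eqref{lse} when the infimum is not attained?
\end{itemize}
\end{tcolorbox}

\subsection{Overview of contribution}

Table~\ref{tab} answers both questions. The entries in its last column hold for every instance, every initial point and every step size $0<s\le1/L$.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
\toprule
 & Smooth convex, with a minimizer~\cite{acr,csy} & Log-sum-exp, finite infimum not attained\\
\midrule
$r>0$ & $O\big(k^{-\min\{2,\,2(r+1)/3\}}\big)$ & never $o(k^{-2})$\\
$r=0$ & $O(k^{-2/3})$ & $O(k^{-2})$ and $\Omega(k^{-C})$\\
$-1<r<0$ & $O(k^{-2(r+1)/3})$ & $\Theta\big(\exp(-\kappa k^{|r|})\big)$\\
$r=-1$ & $O(1)$ & $\exp(-\Theta(k))$\\
\bottomrule
\end{tabular}
\caption{The error $f(x_k)-\inf f$ of \NAG. Constants depend on $f$, $x_0$, $s$ and $r$.}
\label{tab}
\end{table}

\paragraph{Based on a reversed convexity inequality}
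Lyapunov proofs of acceleration bound $\ip{\nabla f(x)}{x-x^\star}$ from below. For $r<0$ this term enters with the opposite sign, and we bound it from above after replacing $x^\star$ by a point far uphill (Lemma~\ref{anchor}). For $-1\le r\le0$ this gives
\[
f(x_k)-\inf f\le\frac{B^2}{sk^2}\qquad(k\ge2)
\]
with an explicit $B$. For $r<0$ it also gives $x_k=k^{|r|}v+O(1)$ for some vector $v$ (Theorem~\ref{acc}). Together, these two estimates rule out the first obstacle above.

\paragraph{Based on the gradient correction}
The dissipation identified in~\cite{csy} removes the second obstacle. We obtain the exact order $\exp(-\kappa k^{|r|})$ for $-1<r<0$ (Theorem~\ref{stretch}) and linear convergence for $r=-1$ (Theorem~\ref{linear}). The high-resolution equation has the same type of rate, while the low-resolution equation does not.

\paragraph{The constant in the rate}
We give an explicit lower bound on $\kappa$. It is exponentially small in the inverse margin, and a logistic regression with two samples shows that this cannot be avoided (Theorem~\ref{sharp}). The linear rate is therefore a statement about each fixed problem. It is not a complexity bound that is polynomial in the inverse margin and in the logarithm of the accuracy.

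\subsection{Notations}\label{notation}

Let $R=\max_i\|a_i\|$ and $p_i(x)=c_ie^{-\ip{a_i}{x}-f(x)}$. Then $p(x)$ is a probability vector, $\nabla f=-\sum_ip_ia_i$, and $\nabla^2f$ is the covariance of the $a_i$ under $p$. Thus $f$ is convex and $R$-Lipschitz. We denote by $L>0$ any Lipschitz constant of $\nabla f$, and always assume $0<s\le1/L$.

The function $f$ is bounded below exactly when $0\in\operatorname{conv}\{a_i\}$. We assume this except in Section~\ref{general}. Let $I$ index the points $a_i$ in the smallest face of this polytope that contains $0$, and let $J$ index the others. Since faces of polytopes are exposed, there is a vector $\hat w$ with
\begin{equation}\label{what}
\ip{a_i}{\hat w}=0\quad(i\in I),\qquad \ip{a_j}{\hat w}\ge1\quad(j\in J).
\end{equation}
We take the one of least norm and call $1/\|\hat w\|$ the \emph{margin}. Let $\Pi$ be the orthogonal projection onto $U=\operatorname{span}\{a_i:i\in I\}$, and put
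\[
f_0(x)=\log\sum_{i\in I}c_ie^{-\ip{a_i}{x}}=f_0(\Pi x),\qquad q(x)=\sum_{j\in J}p_j(x).
\]
As $t\to\infty$, the function $f(\cdot+t\hat w)$ decreases to $f_0$, and its gradient tends to $\nabla f_0$. Hence $\nabla f_0$ is $L$-Lipschitz and $\inf f=\inf f_0$. The origin lies in the relative interior of $\operatorname{conv}\{a_i:i\in I\}$. So $f_0|_U$ is coercive, has a positive definite Hessian, and has a unique minimizer $u^\star$. In particular, $f$ attains its infimum exactly when $J=\emptyset$.

After a translation and the subtraction of a constant, which change only the weights $c_i$, we may assume
\[
u^\star=0,\qquad \inf f=0 .
\]
Given a level $\Delta\ge0$, let $D=\{u\in U:f_0(u)\le\Delta\}$. This set is compact and convex. Let $R_D=\max_{u\in D}\|u\|$, and let $\mu>0$ be the least eigenvalue of the Hessian of $f_0|_U$ over $D$. If $U=\{0\}$, put $\mu=1/s$. In both cases $\mu s\le1$. Finally, set
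\begin{equation}\label{M}
\Lambda=\max\big(\{0\}\cup\{\log(1/c_j):j\in J\}\big),\qquad M=4+19\Delta+\Lambda+10RR_D .
\end{equation}

The definitions give
\begin{equation}\label{split}
f=f_0-\log(1-q),\qquad \nabla f=(1-q)\nabla f_0-\sum_{j\in J}p_ja_j,\qquad \|\nabla f-\nabla f_0\|\le2Rq .
\end{equation}
If $f(x)\le\Delta$, then $\Pi x\in D$ and
\begin{equation}\label{q}
q(x)\le f(x)\le f_0(x)+(1+\Delta)q(x),\qquad
q(x)\le\sum_{j\in J}c_je^{-\ip{a_j}{x}}\le e^{\Delta}q(x).
\end{equation}
The first chain uses $1-e^{-t}\le t\le(1+t)(1-e^{-t})$ with $t=-\log(1-q)\in[0,\Delta]$. The letters $c,C$ denote positive constants that do not depend on $k$ or $t$.

\subsection{Related works and organization}

The equations \eqref{low} and \eqref{high} belong to the frameworks of~\cite{sbc} and~\cite{shi}. Work on $r<2$ has mainly measured what is lost. This includes the rates of~\cite{acr,csy} and the rates under growth conditions of~\cite{adr}. Convergence of the trajectories holds for $r=2$~\cite{jr}, and it can fail for \eqref{low} at every $-1<r<2$~\cite{morteza}. Without minimizers, convergence of the objective values of FISTA is studied in~\cite{bbw}. For objectives unbounded below, Sakabe~\cite{sakabe} shows that weighted averages of the gradients along standard \NAG{} approach the least-norm point of $\operatorname{dom}f^*$ with squared error $O(k^{-2})$.

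For logistic regression, gradient descent with bounded steps is analysed in~\cite{soudry,jt}, and constant momentum below one in~\cite{wang}. The decomposition in Section~\ref{notation} is standard; compare~\cite{jt}. On separable data, faster rates are known with large steps. A constant step of the order of the horizon gives $\widetilde O(k^{-2})$~\cite{wu}, a prescribed increasing schedule gives $\exp(-\Omega(k^{1/3}))$~\cite{kale}, and steps adapted to the loss give linear convergence~\cite{as}. These results depend on the margin only polynomially. They use the fact that the curvature vanishes with the error, which is false as soon as $U\ne\{0\}$. In that generality, a polylogarithmic dependence on the accuracy is known for interior-point and Newton-type methods~\cite{blnw,cmtv}. We know of no earlier gradient method with coefficients fixed in advance that converges linearly on the whole class \eqref{lse}.

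Several ingredients of our proofs are known. The Lyapunov function has the algebraic form used in~\cite{sbc} for $r\ge2$, with a different centre. At $r=-1$ it is a particle analogue of the pseudo-conformal energy of scattering theory~\cite{gv}. Asymptotically free motion in repulsive exponential potentials is classical for Newton's equation~\cite{moser,gutkin,gz}, and corresponds to the case $U=\{0\}$. Lemma~\ref{trans} is a perturbed version of the linear convergence of \eqref{nag} on strongly convex functions~\cite{lsy,bcl}.

Section~\ref{ode} constructs the Lyapunov function in continuous time, and Section~\ref{discrete} does so for \NAG. Section~\ref{general} treats composite and unbounded objectives. Section~\ref{critical} is devoted to $r=-1$, and Section~\ref{conclusion} ends with an open question.

\section{High-resolution differential equation}\label{ode}

For $r\le0$ we write $\theta=-r\in[0,1]$. The following inequality takes the place of the usual comparison with a minimizer.

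\begin{lemma}\label{anchor}
If $f(x)\le\Delta$ and $\theta\in[0,1]$, then
\[
4f(x)+\ip{\nabla f(x)}{\theta x+M\hat w}\le\frac5\mu\|\nabla f(x)\|^2 .
\]
\end{lemma}

\begin{proof}
Write $g=\nabla f(x)$, $u=\Pi x$, $q=q(x)$ and $A=(1-q)\ip{\nabla f_0(u)}{u}\ge0$. Convexity gives $f_0(u)\le\ip{\nabla f_0(u)}{u}$, so $f_0(u)\le A+q\Delta$. By \eqref{q},
\[
f(x)\le A+(1+2\Delta)q .
\]
Since $p_j\le1$, we have $-\ip{a_j}{x}\le\Delta+\Lambda$ for $j\in J$. Then \eqref{split} and \eqref{what} give
\[
\theta\ip{g}{x}\le A+(\Delta+\Lambda)q,\qquad \ip{g}{\hat w}\le-q .
\]
The left side of the lemma is thus at most $5A+(4+9\Delta+\Lambda-M)q$.

It remains to bound $A$. By strong convexity on $D$, the number $\frac\mu2\|u\|^2$ is at most both $\frac12\ip{\nabla f_0(u)}{u}$ and $\Delta$. Hence it is at most $A/2+q\Delta$, and
\[
A=\ip{g}{u}+\sum_{j\in J}p_j\ip{a_j}{u}
\le\frac{\|g\|^2}{2\mu}+\frac A2+(\Delta+RR_D)q .
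\]
So $5A\le5\|g\|^2/\mu+10(\Delta+RR_D)q$, and \eqref{M} gives the claim.
\end{proof}

Let $0<\theta\le1$ and $h=\sqrt s$, and let $X$ solve \eqref{high} on $[t_0,\infty)$ with $t_0>h$. Put
\[
Y=X+h\dot X,\qquad G=\nabla f(Y),\qquad \chi=1+\frac{(1-\theta)h}{2t},\qquad \eta=\frac{\chi}{1-(1-\theta)h/t}.
\]
The function $\eta$ is nonincreasing and at least $1$. We assemble the Lyapunov function from two parts.

\begin{itemize}
\item[\textbf{(I)}] \emph{The potential function.} Since $\dot Y=(\chi/\eta)\dot X-h\chi G$,
\begin{equation}\label{cpot}
\eta\,\frac{d}{dt}f(Y)=\chi\ip{G}{\dot X}-h\chi\eta\|G\|^2 .
\end{equation}
Also $\frac{d}{dt}\frac12\|\dot X\|^2\le-\chi\ip{G}{\dot X}$, so $\eta f(Y)+\frac12\|\dot X\|^2$ is nonincreasing. Take its initial value as $\Delta$. Then $f(Y)\le\Delta$ and $\dot X$ is bounded.

\item[\textbf{(II)}] \emph{The mixed term.} Let $\xi=t\dot X-\theta X-M\hat w=(t+\theta h)\dot X-\theta Y-M\hat w$. Equation \eqref{high} reads $\dot\xi=-t\chi G$, so
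\begin{equation}\label{cmix}
\frac{d}{dt}\frac12\|\xi\|^2=-t(t+\theta h)\chi\ip{G}{\dot X}+t\chi\ip{G}{\theta Y+M\hat w}.
\end{equation}
\end{itemize}
The terms containing $\ip{G}{\dot X}$ cancel in the derivative of
\begin{equation}\label{clya}
\E(t)=t(t+\theta h)\eta\,f(Y)+\frac12\|t\dot X-\theta X-M\hat w\|^2 .
\end{equation}
The mixed term is centred at $-M\hat w/\theta$, on the side opposite to the descent direction $\hat w$.

\begin{theorem}\label{thmode}
Let $f$ be a log-sum-exp function that is bounded below, and let $-1\le r<0$. For every solution of \eqref{high} there are $v\in\R^d$ and $c>0$ such that
\[
X(t)=t^{|r|}v+O(1),\qquad f(X+\sqrt s\dot X)-\inf f=O\big(e^{-ct^{|r|}}\big).
\]
\end{theorem}

\begin{proof}
The derivative of $t(t+\theta h)\eta$ is $2t+O(1)$, which is at most $4t\chi$ for large $t$. For such $t$, \eqref{cpot}, \eqref{cmix} and Lemma~\ref{anchor} give
\[
\dot\E\le t\chi\Big(\frac5\mu-ht\Big)\|G\|^2 .
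\]
So $\E$ is bounded. Thus $f(Y)\to0$ and $\xi$ is bounded. The derivative of $t^{-\theta}(X+M\hat w/\theta)$ is $t^{-1-\theta}\xi$. Integration from $t$ to $\infty$ shows that both $X$ and $Y$ equal $t^\theta v+O(1)$ for some $v$. By \eqref{q}, $\ip{a_j}{Y}\to\infty$ for every $j\in J$. This forces $\ip{a_j}{v}>0$, and so $q(Y)=O(e^{-ct^\theta})$.

It remains to estimate $f_0(Y)$, and we may assume $U\neq\{0\}$. Let $u=\Pi Y\in D$, $\omega=\Pi\dot X$ and $G_0=\nabla f_0(u)$, so that $\mu\|u\|\le\|G_0\|\le L\|u\|$. By \eqref{split}, the equations $\dot u=\omega-hG_0$ and $\dot\omega=-G_0$ hold up to errors $O\big(q(Y)+(\|u\|+\|\omega\|)/t\big)$. For small $\delta>0$, the function
\[
V=f_0(u)+\tfrac12\|\omega\|^2-\delta\ip{u}{\omega}
\]
is comparable to $\|u\|^2+\|\omega\|^2$, and
\[
\dot V=-h\|G_0\|^2-\delta\|\omega\|^2+\delta\ip{G_0}{h\omega+u}+O\big(q(Y)+V/t\big).
\]
The third term is at most $\frac\delta2\|\omega\|^2+\delta(h^2/2+1/\mu)\|G_0\|^2$. For $\delta$ small and $t$ large, therefore, $\dot V\le-cV+Cq(Y)$. Gronwall's inequality and \eqref{q} finish the proof.
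\end{proof}

The term $-ht\|G\|^2$ in this proof comes from the gradient correction. The theorem is false without it, already for a logistic regression with three samples.

\begin{proposition}
Let $\ell(z)=\log(1+e^{-z})$ and $f(x_1,x_2)=\ell(x_1)+\ell(-x_1)+\ell(x_2)$. For $r\ge-1$, the solution of \eqref{low} with $X_1(0)\ne0$ and $\dot X(0)=0$ satisfies
\[
\limsup_{t\to\infty}\,t^{2(r+1)}\big(f(X(t))-\inf f\big)>0 .
\]
\end{proposition}

\begin{proof}
Put $\alpha=r+1$. The coordinate $u=X_1$ solves $\ddot u+\alpha\dot u/t+\tanh(u/2)=0$. Its energy $H=2\log\cosh(u/2)+\dot u^2/2$ satisfies $-2\alpha H/t\le\dot H\le0$. So $u$ is bounded, and $t^{2\alpha}H$ is positive and nondecreasing. The function $z=t^{\alpha/2}u$ solves $\ddot z+Q(t)z=0$, where $Q=\tanh(u/2)/u+O(t^{-2})$ is eventually bounded below by a positive constant. By Sturm's comparison theorem $u$ has arbitrarily large zeros, and hence so does $\dot u$. At the zeros of $\dot u$ we have $f(X)-\inf f\ge H$.
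\end{proof}

\section{Underdamped Nesterov's acceleration}\label{discrete}

We now take $\Delta=f(x_0)$. With $d_k=x_k-x_{k-1}$ and $g_k=\nabla f(y_k)$, the phase-space form of \eqref{nag} is
\begin{equation}\label{phase}
y_k-x_k=\beta_kd_k,\qquad d_{k+1}=\beta_kd_k-sg_k\qquad(k\ge1).
\end{equation}
For all $r\ge-1$ we have $0\le\beta_k\le1$ and $(k+r)\beta_k=k-1$.

\begin{itemize}
\item[\textbf{(I)}] \emph{The potential function.} As in analyses of the optimized gradient method~\cite{kf,jr}, put
\[
P_k=f(y_{k-1})-\frac s2\|g_{k-1}\|^2 .
\]
The descent lemma gives $P_k\ge f(x_k)\ge0$. Smoothness and convexity give
\[
f(y_k)-f(y_{k-1})\le\ip{g_k}{y_k-y_{k-1}}-\frac s2\|g_k-g_{k-1}\|^2 .
\]
Substituting $y_{k-1}=x_k+sg_{k-1}$, we obtain
\begin{equation}\label{dpot}
P_{k+1}-P_k\le\ip{g_k}{y_k-x_k}-s\|g_k\|^2 .
\end{equation}
Add the expansion of $\|d_{k+1}\|^2/(2s)$ given by \eqref{phase}. The result is
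\[
f(y_k)+\frac{\|d_{k+1}\|^2}{2s}\le P_k+\frac{\|d_k\|^2}{2s},
\]
which for $r=-1$ is the energy inequality of~\cite[Section~5]{csy}. Since $P_{k+1}\le f(y_k)$ and $P_1+\|d_1\|^2/(2s)=\Delta$, for every $r\ge-1$ and $k\ge1$ we have
\begin{equation}\label{level}
f(x_k)\le P_k\le\Delta,\qquad f(y_k)\le\Delta,\qquad \|d_k\|\le\sqrt{2s\Delta}.
\end{equation}

\item[\textbf{(II)}] \emph{The mixed term.} For $\theta=-r\in[0,1]$, let
\[
\xi_k=(k-1)d_k-\theta x_k-M\hat w=k(y_k-x_k)-\theta y_k-M\hat w .
\]
By \eqref{phase}, $\xi_{k+1}-\xi_k=(k-\theta)d_{k+1}-(k-1)d_k=-s(k-\theta)g_k$. Hence
\begin{equation}\label{dmix}
\frac{\|\xi_{k+1}\|^2-\|\xi_k\|^2}{2}=s(k-\theta)\Big[-k\ip{g_k}{y_k-x_k}+\ip{g_k}{\theta y_k+M\hat w}+\frac{s(k-\theta)}2\|g_k\|^2\Big].
\end{equation}

\item[\textbf{(III)}] \emph{The distance to a ray.} Let $\theta>0$, and for $k\ge2$ put
\[
T_k=\frac{\Gamma(k)}{\Gamma(k-\theta)},\qquad z_k=x_k+\frac M\theta\hat w .
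\]
Then $T_{k+1}=kT_k/(k-\theta)$, and Gautschi's inequality gives $(k-1)^\theta\le T_k\le k^\theta$. Since $\xi_{k+1}=(k-\theta)z_{k+1}-kz_k$,
\[
\frac{z_{k+1}}{T_{k+1}}-\frac{z_k}{T_k}=\frac{\xi_{k+1}}{\theta}\Big(\frac1{T_k}-\frac1{T_{k+1}}\Big).
\]
If $\xi_k$ is bounded, then $v=\lim z_k/T_k$ exists, and summation gives
\begin{equation}\label{ray}
\|z_k-T_kv\|\le\frac1\theta\sup_i\|\xi_i\|\qquad(k\ge2).
\end{equation}
This step uses only the formula $\xi_k=(k-1)d_k-\theta x_k-M\hat w$, so it applies to any sequence $x_k$.
\end{itemize}

The discrete counterpart of \eqref{clya} is
\begin{equation}\label{dlya}
\E(k)=sk(k-\theta)P_k+\frac12\|\xi_k\|^2 .
\end{equation}
The estimates that it yields involve the constants
\[
K=\Big\lceil\frac{10}{\mu s}\Big\rceil,\qquad B=\|x_0\|+M\|\hat w\|+3K\sqrt{2s\Delta}.
\]

\begin{theorem}\label{acc}
Let $f$ be a log-sum-exp function that is bounded below, normalized as in Section~\ref{notation}, and let $-1\le r\le0$. Then \NAG{} satisfies
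\begin{equation}\label{k2}
f(x_k)-\inf f\le\frac{B^2}{sk^2},\qquad \|\xi_k\|\le B\qquad(k\ge2).
\end{equation}
If $r<0$, there is a vector $v$ with $\|x_k-T_kv\|\le2B/\theta$ for all $k\ge2$. If moreover $J\ne\emptyset$, then
\begin{equation}\label{kappa}
\kappa:=\min_{j\in J}\ip{a_j}{v}\ \ge\ \Big[2+\frac B{\sqrt s}\exp\Big(\frac{1+\Delta+\Lambda}2+\frac{RB}\theta\Big)\Big]^{-\theta}>0 .
\end{equation}
\end{theorem}

\begin{proof}
For $k\ge2$ we have $(k+1)(k+1-\theta)-k(k-\theta)=2k+1-\theta\le4(k-\theta)$. Combining \eqref{dpot}, \eqref{dmix} and $0\le P_{k+1}\le f(y_k)$ gives
\begin{align}
\E(k+1)-\E(k)&\le s(k-\theta)\Big[4f(y_k)+\ip{g_k}{\theta y_k+M\hat w}-\frac{s(k+\theta)}2\|g_k\|^2\Big]\nonumber\\
&\le s(k-\theta)\Big(\frac5\mu-\frac{sk}2\Big)\|g_k\|^2 .\label{dec}
\end{align}
The second line is Lemma~\ref{anchor}, which applies by \eqref{level}. Thus $\E(k)$ is nonincreasing for $k\ge K$. For $1\le k\le K$, \eqref{level} gives
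\[
\sqrt{2\E(k)}\le k\sqrt{2s\Delta}+\|\xi_k\|\le3k\sqrt{2s\Delta}+\|x_0\|+M\|\hat w\|\le B .
\]
So $\E(k)\le B^2/2$ for all $k\ge1$. This proves \eqref{k2}, because $2(k-\theta)\ge k$ for $k\ge2$. The bound on $x_k-T_kv$ follows from \eqref{ray} and $M\|\hat w\|\le B$.

Let $j\in J$. By \eqref{q} and \eqref{k2}, $c_je^{-\ip{a_j}{x_k}}\le e^\Delta B^2/(sk^2)$. Therefore
\[
T_k\ip{a_j}{v}\ge\ip{a_j}{x_k}-\frac{2RB}\theta\ge\log\frac{sk^2}{B^2}-\Delta-\Lambda-\frac{2RB}{\theta}.
\]
Take for $k$ the integer part of the bracket in \eqref{kappa}. The right side is then at least $1$, and $T_k\le k^\theta$ gives \eqref{kappa}.
\end{proof}

By \eqref{level}, $y_k$ also equals $k^\theta v+O(1)$. So for $-1\le r<0$ and $J\neq\emptyset$, \eqref{q} gives
\begin{equation}\label{qrate}
q(x_k)=\Theta\big(e^{-\kappa k^\theta}\big),\qquad q(y_k)=\Theta\big(e^{-\kappa k^\theta}\big).
\end{equation}
The component in $U$ follows a perturbed \NAG{} iteration for $f_0$. The next lemma controls it without any friction.

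\begin{lemma}\label{trans}
Let $u_k,\tilde u_k\in D$ satisfy
\[
u_{k}=\tilde u_{k-1}-s\big(\nabla f_0(\tilde u_{k-1})+\varepsilon_{k-1}\big),\qquad \tilde u_k=u_k+\beta_k(u_k-u_{k-1})\qquad(k\ge1),
\]
where $0\le\beta_k\le1$. With $\rho=(1+\mu s/2)^{-1}$,
\[
f_0(u_k)\le C\rho^k+C\sum_{i=0}^{k-1}\rho^{k-i}\|\varepsilon_i\| .
\]
\end{lemma}

\begin{proof}
Put $G_k=\nabla f_0(\tilde u_k)$, $\delta_k=u_k-u_{k-1}$ and $Q_k=f_0(\tilde u_{k-1})-\frac s2\|G_{k-1}\|^2\ge0$. Since $f_0$ is $R$-Lipschitz, the descent lemma gives
\begin{equation}\label{f0Q}
f_0(u_k)\le Q_k+sR\|\varepsilon_{k-1}\| .
\end{equation}
We use three inequalities:
\begin{align*}
Q_{k+1}-Q_k&\le\ip{G_k}{\beta_k\delta_k}-s\|G_k\|^2+sR\|\varepsilon_{k-1}\|,\\
Q_{k+1}-Q_k&\le\ip{G_k}{\beta_k\delta_k}-\frac s2\|G_k\|^2-\frac\mu2\|\beta_k\delta_k\|^2+sR\|\varepsilon_{k-1}\|,\\
\frac{\|\delta_{k+1}\|^2}{2s}&\le\frac{\|\beta_k\delta_k\|^2}{2s}-\ip{G_k}{\beta_k\delta_k}+\frac s2\|G_k\|^2+2R_D\|\varepsilon_k\|.
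\end{align*}
The first is proved like \eqref{dpot}. The second follows from strong convexity between $\tilde u_k$ and $u_k$, together with \eqref{f0Q}. The third follows by squaring $\delta_{k+1}+s\varepsilon_k=\beta_k\delta_k-sG_k$ and using $\|\delta_{k+1}\|\le2R_D$. Adding the average of the first two to the third gives
\[
Q_{k+1}+\frac s4\|G_k\|^2+\frac{\|\delta_{k+1}\|^2}{2s}\le Q_k+\Big(1-\frac{\mu s}2\Big)\frac{\|\delta_k\|^2}{2s}+sR\|\varepsilon_{k-1}\|+2R_D\|\varepsilon_k\| .
\]
Strong convexity on $D$ also gives $\|G_k\|^2\ge2\mu f_0(\tilde u_k)\ge2\mu Q_{k+1}$. Since $1-\mu s/2\le\rho$, the sequence $V_k=Q_k/\rho+\|\delta_k\|^2/(2s)$ satisfies
\[
V_{k+1}\le\rho V_k+sR\|\varepsilon_{k-1}\|+2R_D\|\varepsilon_k\| .
\]
Iterate this inequality and use \eqref{f0Q}.
\end{proof}

Apply the lemma to $u_k=\Pi x_k$ and $\tilde u_k=\Pi y_k$. By \eqref{split}, $\|\varepsilon_k\|\le2Rq(y_k)$. For $-1\le r<0$ and $J\ne\emptyset$, \eqref{q} and \eqref{qrate} now give
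\begin{equation}\label{master}
c\,e^{-\kappa k^\theta}\le f(x_k)\le C\sum_{i=0}^{k}\rho^{k-i}e^{-\kappa i^\theta}.
\end{equation}
If $J=\emptyset$, then $q\equiv0$, and $f(x_k)=O(\rho^k)$ for every $r\ge-1$.

\begin{theorem}\label{stretch}
Let $f$ be a log-sum-exp function whose infimum is finite and not attained. For every $x_0$ and every $0<s\le1/L$, the iterates of \NAG{} satisfy the following.
\begin{enumerate}
\item[(i)] If $-1<r<0$, then $f(x_k)-\inf f=\Theta\big(\exp(-\kappa k^{|r|})\big)$, with $\kappa>0$ as in \eqref{kappa}.
\item[(ii)] If $r=0$, then $ck^{-2RB}\le f(x_k)-\inf f\le B^2/(sk^2)$ for $k\ge2$.
\item[(iii)] If $r>0$, then $\limsup_{k\to\infty}k^2\big(f(x_k)-\inf f\big)>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $k^\theta\le i^\theta+(k-i)^\theta$. So the sum in \eqref{master} is at most $e^{-\kappa k^\theta}\sum_{m\ge0}\rho^me^{\kappa m^\theta}$, and this series converges because $\theta<1$.

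For the other two parts, note that \eqref{q} and $J\ne\emptyset$ imply
\begin{equation}\label{lower}
f(x_k)\ge c\,e^{-R\|x_k\|}.
\end{equation}

(ii) The upper bound is \eqref{k2}. The bound on $\xi_k$ gives $(k-1)\|d_k\|\le2B$, so $\|x_k\|\le2B\log k+O(1)$. Now use \eqref{lower}.

(iii) Suppose that $f(x_k)=o(k^{-2})$. Since $y_k-x_k$ is bounded, \eqref{q} gives $q(y_k)=o(k^{-2})$. Let $\omega_k=\|d_k-\Pi d_k\|$. As $\nabla f_0$ takes its values in $U$, \eqref{phase} and \eqref{split} give
\[
(k+r)\omega_{k+1}\le(k-1)\omega_k+o(1/k).
\]
Summation yields $k\omega_{k+1}+r\sum_{i=1}^k\omega_{i+1}=o(\log k)$. Since $r>0$ and $\Pi x_k\in D$, it follows that $\|x_k\|=o(\log k)$. Then \eqref{lower} gives $f(x_k)\ge k^{-o(1)}$, a contradiction.
\end{proof}

Since $\|\nabla f\|^2\le2L(f-\inf f)$, every upper bound above also bounds the squared gradient norm at the last iterate.

\section{Generalization to composite and unbounded objectives}\label{general}

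\subsection{The composite case}

Let $\ell:\R\to(0,\infty)$ be convex with a Lipschitz derivative, and assume
\[
\ell'<0,\qquad \sup_{z\ge0}\frac{\ell(z)}{|\ell'(z)|}<\infty .
\]
The logistic and probit losses are examples. We minimize $f(x)=\sum_{j=1}^n\ell(\ip{b_j}{x})$ over a closed convex cone $\mathcal K$. We assume that $\mathcal K$ contains a vector $\hat w$ with $\ip{b_j}{\hat w}\ge1$ for all $j$. FISTA~\cite{bt} takes for $x_{k+1}$ the projection of $y_k-s\nabla f(y_k)$ onto $\mathcal K$. With $g_k=(y_k-x_{k+1})/s$, the identities \eqref{phase} and \eqref{dmix} are unchanged. The vector $g_k-\nabla f(y_k)$ is normal to $\mathcal K$ at $x_{k+1}$. Together with convexity and the descent lemma, this gives the usual proximal gradient inequality
\begin{equation}\label{prox}
f(x_{k+1})-f(x_k)\le\ip{g_k}{y_k-x_k}-\Big(s-\frac{Ls^2}2\Big)\|g_k\|^2\qquad(k\ge1).
\end{equation}
It replaces \eqref{dpot}, and $f(x_k)$ replaces $P_k$ in \eqref{dlya}.

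\begin{theorem}\label{fista}
In this setting, let $-1\le r<0$ and $0<s<1/L$. For every $x_0$ there are $\kappa,C>0$ such that FISTA satisfies
\[
\ell\big(\kappa k^{|r|}+C\big)\le f(x_k)\le n\,\ell\big(\kappa k^{|r|}-C\big)\qquad(k\ge1).
\]
In particular, the probit loss decays like $\exp(-\Theta(k^2))$ when $r=-1$.
\end{theorem}

\begin{proof}
By \eqref{prox} and \eqref{phase}, $f(x_k)+\|d_k\|^2/(2s)$ is nonincreasing. So $d_k$ and $g_k$ are bounded. Since $\ell(z)\to\infty$ as $z\to-\infty$, the numbers $\ip{b_j}{x_k}$ and $\ip{b_j}{y_k}$ are bounded below. Put $W_k=\sum_j|\ell'(\ip{b_j}{y_k})|$. The assumptions on $\ell$ give $f(y_k)+\|\nabla f(y_k)\|=O(W_k)$. With the descent lemma, we find a constant $C_1$, independent of $k$ and of $M\ge0$, such that
\[
f(x_{k+1})\le C_1W_k+\frac s2\|g_k\|^2,\qquad \ip{\nabla f(y_k)}{\theta x_{k+1}+M\hat w}\le(C_1-M)W_k .
\]
The point $\theta x_{k+1}+M\hat w$ lies in the cone $\mathcal K$, so its inner product with $g_k-\nabla f(y_k)$ is nonpositive. As $y_k=x_{k+1}+sg_k$, we obtain
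\[
\ip{g_k}{\theta y_k+M\hat w}\le(C_1-M)W_k+s\|g_k\|^2 .
\]
Take $M=5C_1$. For $k\ge2$, \eqref{prox} and \eqref{dmix} give
\begin{align*}
\E(k+1)-\E(k)&\le s(k-\theta)\Big[4f(x_{k+1})+\ip{g_k}{\theta y_k+M\hat w}-\frac{sk(1-sL)}2\|g_k\|^2\Big]\\
&\le s^2(k-\theta)\Big[3-\frac{k(1-sL)}2\Big]\|g_k\|^2 .
\end{align*}
So $\E$ is bounded. Then $f(x_k)\to0$, and $x_k=k^\theta v+O(1)$ by \eqref{ray}. Since $\ell$ is positive and decreasing, $\ip{b_j}{x_k}\to\infty$ for all $j$. Hence $\kappa=\min_j\ip{b_j}{v}>0$, and both bounds follow.
\end{proof}

\subsection{The unbounded case}

We return to \eqref{lse} and drop the assumption that it is bounded below. Let $a^\star$ be the point of least norm in $\operatorname{conv}\{a_i\}$. Then $-a^\star$ is the least-norm point of $\operatorname{dom}f^*$ considered in~\cite{sakabe}. When it is nonzero, it certifies that $\inf f=-\infty$. We reduce to Section~\ref{discrete} by subtracting the motion under the constant force $a^\star$.

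\begin{theorem}\label{unbounded}
For every log-sum-exp function, every $x_0$, every $0<s\le1/L$ and every $-1\le r<0$, there is $c>0$ such that \NAG{} satisfies
\[
\|\nabla f(x_k)+a^\star\|^2=O\big(\exp(-ck^{|r|})\big).
\]
\end{theorem}

\begin{proof}
Define $\tau_0=\tilde\tau_0=0$, $\tau_k=\tilde\tau_{k-1}+s$ and $\tilde\tau_k=\tau_k+\beta_k(\tau_k-\tau_{k-1})$. Since $\beta_k\ge(k-1)/k$, induction gives $\tau_k-\tau_{k-1}\ge sk/2$. Thus $sk^2/4\le\tau_k\le\tilde\tau_k\le\tau_{k+1}$.

The numbers $m_i=\ip{a_i-a^\star}{a^\star}$ are nonnegative, and $a^\star$ is a convex combination of the $a_i$ with $m_i=0$. Put
\[
\psi_k(x)=\log\sum_ic_ie^{-\tilde\tau_km_i-\ip{a_i-a^\star}{x}},\qquad
\psi(x)=\log\sum_{i:\,m_i=0}c_ie^{-\ip{a_i-a^\star}{x}} .
\]
The functions $\psi_k$ are translates of $f+\ip{a^\star}{\cdot}$, and they decrease to $\psi$, which is bounded below. All these functions have $L$-Lipschitz gradients. The points $\bar x_k=x_k-\tau_ka^\star$ and $\bar y_k=y_k-\tilde\tau_ka^\star$ satisfy
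\[
\bar x_{k+1}=\bar y_k-s\nabla\psi_k(\bar y_k),\qquad \bar y_k=\bar x_k+\beta_k(\bar x_k-\bar x_{k-1}).
\]
Apply \eqref{prox} to $\psi_k$ with $\mathcal K=\R^d$, and use $\psi_{k+1}\le\psi_k$. This shows that $\psi_k(\bar x_k)+\|\bar x_k-\bar x_{k-1}\|^2/(2s)$ is nonincreasing. Hence the increments of $\bar x_k$ are bounded, and so are $\psi(\bar x_k)$ and $\psi(\bar y_k)$. In particular $\bar x_k,\bar y_k=O(k)$. It follows that $p_i(x_k)$ and $p_i(y_k)$ are $O(e^{-ck^2})$ whenever $m_i>0$. As in \eqref{split}, we get
\begin{equation}\label{err}
\zeta_k:=\nabla\psi_k(\bar y_k)-\nabla\psi(\bar y_k)=O(e^{-ck^2}),\qquad
\nabla f(x_k)+a^\star-\nabla\psi(\bar x_k)=O(e^{-ck^2}).
\end{equation}

So $(\bar x_k,\bar y_k)$ is \NAG{} for $\psi$ with gradient errors $\zeta_k$. Normalize $\psi$ as in Section~\ref{notation}, and choose $\Delta$ above all the values $\psi(\bar x_k)$ and $\psi(\bar y_k)$. Form $P_k$, $\xi_k$ and $\E(k)$ from $\psi$, the barred iterates and $g_k=\nabla\psi(\bar y_k)$. We still have $P_k\ge0$, and now $\psi(\bar x_k)\le P_k+O(\|\zeta_{k-1}\|)$.

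The right side of \eqref{dpot} gains a term $O(\|\zeta_{k-1}\|)$. Since $\xi_k=O(k)$, the right side of \eqref{dmix} gains $O(k^2\|\zeta_k\|)$. Thus \eqref{dec} holds up to a summable error, and $\E$ is bounded. Consequently $\psi(\bar x_k)\to0$, and $\bar x_k=k^\theta v+O(1)$ by \eqref{ray}. As in Theorem~\ref{thmode}, these two facts and \eqref{q} give $q(\bar x_k)+q(\bar y_k)=O(e^{-ck^\theta})$. Lemma~\ref{trans} applies with $\|\varepsilon_k\|\le Cq(\bar y_k)+\|\zeta_k\|$. With \eqref{q}, it gives $\psi(\bar x_k)=O(e^{-ck^\theta})$ after decreasing $c$. The claim follows from $\|\nabla\psi\|^2\le2L\psi$ and \eqref{err}.
\end{proof}

\section{The critical case}\label{critical}

For $r=-1$, the method is the stationary recursion
\[
x_{k+1}=2x_k-x_{k-1}-s\nabla f(2x_k-x_{k-1}),\qquad x_{-1}=x_0 .
\]
Its only parameter is the step size. In particular, it needs no knowledge of $U$, $\mu$ or the margin.

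\paragraph{Linear convergence}
For $\theta=1$, each term of the sum in \eqref{master} is at most $\max\{\rho,e^{-\kappa}\}^k$. Together with Theorem~\ref{acc} and the remark on $J=\emptyset$ after \eqref{master}, this proves the main result.

\begin{theorem}\label{linear}
Let $f$ be any log-sum-exp function that is bounded below. For every $x_0$ and every $0<s\le1/L$, \NAG{} with $r=-1$ satisfies
\[
f(x_k)-\inf f\le\min\left\{\frac{B^2}{sk^2},\ Ck\max\Big\{e^{-\kappa},\frac1{1+\mu s/2}\Big\}^k\right\}\qquad(k\ge2).
\]
If the infimum is attained, we put $\kappa=\infty$. Otherwise $\kappa>0$ is given by \eqref{kappa}, and $f(x_k)-\inf f\ge ce^{-\kappa k}$.
\end{theorem}

The associated distributions converge linearly as well. In our normalization, the vector $p^\star$ with $p_i^\star=c_i$ on $I$ and $p_j^\star=0$ on $J$ is a probability vector with $\sum_ip_i^\star a_i=0$. Hence $\mathrm{KL}(p^\star\,\|\,p(x))=f(x)-\inf f$. In matrix scaling, $p(x_k)$ is the current scaled matrix. It thus converges linearly even when some of its entries must vanish in the limit.

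\paragraph{The dependence on the margin}
When the other parameters are bounded, \eqref{kappa} reads $\kappa\ge e^{-C(1+\|\hat w\|)}$. The following example attains this order. One sample repels the iterates quickly, and a second one slowly bends their path until it is almost parallel to the hyperplane of the first.

\begin{theorem}\label{sharp}
Let $\ell(z)=\log(1+e^{-z})$, $r=-1$, $s=1$ and $x_0=0$. For every large integer $m$ there is $\lambda\in(0,1)$ such that the function
\[
f(x)=\ell(\ip{b_1}{x})+\ell(\ip{b_2}{x}),\qquad b_1=\Big(\frac1{4m},0\Big),\quad b_2=\big(-\lambda,\sqrt{1-\lambda^2}\big),
\]
has $\|\hat w\|=\Theta(m)$, and \NAG{} satisfies $\lim_{k\to\infty}k^{-1}\log f(x_k)=-\kappa$ with $\kappa=e^{-\Theta(m)}$. The implied constants are absolute.
\end{theorem}

\begin{proof}
Define $\lambda_0\in(0.99,1)$ by $5(1/\lambda_0-\lambda_0)=1/40$, and let $0\le\lambda\le\lambda_0$. The function $f$ has the form \eqref{lse} with points $0,b_1,b_2,b_1+b_2$ and unit weights. So $U=\{0\}$, $\Lambda=0$, $\Delta=\log4$ and $R\le2$, and we may take $L=1$. The constraint for $b_1$ gives $\|\hat w\|\ge4m$. The vector $\big(4m,(1+4m\lambda)/\sqrt{1-\lambda^2}\big)$ satisfies \eqref{what}, so $\|\hat w\|=O(m)$ and $B=O(m)$. The limit in the statement follows from \eqref{q} and \eqref{qrate}, and \eqref{kappa} gives $\kappa\ge e^{-O(m)}$. It remains to choose $\lambda$ so that $\kappa$ is small.

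Let $\sigma(z)=1/(1+e^z)$ and $e_1=(1,0)$. By \eqref{phase}, $d_k=A_ke_1+S_kb_2$, where the sequences
\[
A_k=\frac1{4m}\sum_{i=0}^{k-1}\sigma(\ip{b_1}{y_i}),\qquad S_k=\sum_{i=0}^{k-1}\sigma(\ip{b_2}{y_i})
\]
are increasing. Put $\nu_k=\ip{b_2}{d_k}=S_k-\lambda A_k$. Since $S_1=1/2$ and $A_k\le k/(4m)$, we have $\nu_k\ge1/4$ for $1\le k\le m$. Let $N=\lceil e^{m/8}\rceil$ and $\phi(\lambda)=\min_{1\le k\le N}\nu_k$. The function $\phi$ is continuous, and $\phi(0)>0$.

Whenever $\phi(\lambda)\ge0$, we have $\ip{b_2}{y_k}\ge\min\{k,m\}/4$ for $0\le k\le N$. Since $\sigma(z)\le e^{-z}$, for large $m$ this gives
\begin{equation}\label{S}
S_N-S_m\le Ne^{-m/4}\le2e^{-m/8},\qquad S_N\le\frac1{1-e^{-1/4}}+2e^{-m/8}\le5 .
\end{equation}

We claim that $\phi(\lambda_0)<0$. Otherwise $A_k\le S_k/\lambda_0<6$ for $k\le N$, and
\[
\ip{e_1}{d_k}=A_k-\lambda_0S_k\le5(1/\lambda_0-\lambda_0)=1/40 .
\]
For large $m$ we have $160m\le N$, so $\ip{b_1}{y_k}\le(k+1)/(160m)\le1$ for $0\le k<160m$. Hence $A_N\ge40\sigma(1)>10$, a contradiction.

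So $\phi(\lambda)=0$ for some $\lambda\in(0,\lambda_0)$. For this $\lambda$ we have $\nu_k=0$ for some $m<k\le N$. Since $A_k$ increases, \eqref{S} gives $\nu_N\le S_N-S_k\le2e^{-m/8}$. Finally $T_N=N-1$ and $\xi_N=(N-1)d_N-z_N$, so \eqref{ray} and \eqref{k2} give $\|d_N-v\|\le2B/(N-1)$. Therefore
\[
\kappa\le\ip{b_2}{v}\le2e^{-m/8}+\frac{2B}{N-1}=O(me^{-m/8}).\qedhere
\]
\end{proof}

\section{Conclusion and discussion}\label{conclusion}

On log-sum-exp functions with a finite infimum that is not attained, the relevant threshold for the momentum parameter is $r=0$. Among all $r\ge-1$, \NAG{} converges faster than every power of $1/k$ exactly when $r<0$, and linearly exactly when $r=-1$. The critical scheme of~\cite{csy} is thus asymptotically the fastest member of the family on these problems. Its only damping is the gradient correction, which acts where there is curvature. It stops the oscillations in the finite directions and leaves the motion towards infinity free.

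Theorem~\ref{sharp} shows that the linear rate can be very slow, although the bound $B^2/(sk^2)$ holds throughout. That example is obtained by tuning an angle until a normal velocity vanishes. We do not know whether such instances are rare.

\begin{tcolorbox}
For logistic regression on separable data subject to a small random perturbation, is $1/\kappa$ bounded, with high probability, by a polynomial in the number of samples, the inverse margin and the inverse size of the perturbation?
\end{tcolorbox}

{\small
\begin{thebibliography}{99}
\bibitem{achilles} E.~Achilles. Implications of convergence rates in Sinkhorn balancing. \emph{Linear Algebra Appl.}, 187, 1993.
\bibitem{aa} A.~Albert and J.~A. Anderson. On the existence of maximum likelihood estimates in logistic regression models. \emph{Biometrika}, 71, 1984.
\bibitem{acr} H.~Attouch, Z.~Chbani, and H.~Riahi. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. \emph{ESAIM Control Optim. Calc. Var.}, 25, 2019.
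\bibitem{adr} J.-F. Aujol, C.~Dossal, and A.~Rondepierre. Optimal convergence rates for Nesterov acceleration. \emph{SIAM J. Optim.}, 29, 2019.
\bibitem{as} K.~Axiotis and M.~Sviridenko. Gradient descent converges linearly for logistic regression on separable data. \emph{ICML}, 2023.
\bibitem{bcl} C.~Bao, L.~Chen, and J.~Li. The global R-linear convergence of Nesterov's accelerated gradient method with unknown strongly convex parameter. Preprint, 2023.
\bibitem{bbw} H.~H. Bauschke, M.~N. Bui, and X.~Wang. Applying FISTA to optimization problems (with or) without minimizers. \emph{Math. Program.}, 184, 2020.
\bibitem{bt} A.~Beck and M.~Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2, 2009.
\bibitem{blnw} P.~B\"urgisser, Y.~Li, H.~Nieuwboer, and M.~Walter. Interior-point methods for unconstrained geometric programming and scaling problems. Preprint, 2020.
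\bibitem{csy} S.~Chen, B.~Shi, and Y.-X. Yuan. On underdamped Nesterov's acceleration. arXiv:2304.14642, 2023.
\bibitem{cmtv} M.~B. Cohen, A.~Madry, D.~Tsipras, and A.~Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. \emph{FOCS}, 2017.
\bibitem{gv} J.~Ginibre and G.~Velo. On a class of nonlinear Schr\"odinger equations. II. Scattering theory, general case. \emph{J. Funct. Anal.}, 32, 1979.
\bibitem{gz} G.~Gorni and G.~Zampieri. Complete integrability for Hamiltonian systems with a cone potential. \emph{J. Differential Equations}, 85, 1990.
\bibitem{gutkin} E.~Gutkin. Integrable Hamiltonians with exponential potential. \emph{Physica D}, 16, 1985.
\bibitem{jr} U.~Jang and E.~K. Ryu. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513, 2025.
\bibitem{jt} Z.~Ji and M.~Telgarsky. The implicit bias of gradient descent on nonseparable data. \emph{COLT}, 2019.
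\bibitem{kale} S.~Kale, P.~Manupriya, P.~Marion, F.~Bach, and A.~Raj. Exponential convergence of (stochastic) gradient descent for separable logistic regression. arXiv:2602.18946, 2026.
\bibitem{kf} D.~Kim and J.~A. Fessler. Optimized first-order methods for smooth convex minimization. \emph{Math. Program.}, 159, 2016.
\bibitem{lsy} B.~Li, B.~Shi, and Y.-X. Yuan. Linear convergence of forward-backward accelerated algorithms without knowledge of the modulus of strong convexity. \emph{SIAM J. Optim.}, 34, 2024.
\bibitem{morteza} P.~Morteza. The sharp damping threshold for point convergence of Nesterov flow. arXiv:2612.10225, 2026.
\bibitem{moser} J.~Moser. Finitely many mass points on the line under the influence of an exponential potential: an integrable system. \emph{Lecture Notes in Physics}, 38, 1975.
\bibitem{nesterov} Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 27, 1983.
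\bibitem{sakabe} K.~Sakabe. Nesterov's accelerated gradient for unbounded convex functions finds the minimum-norm point in the dual space. arXiv:2602.08618, 2026.
\bibitem{shi} B.~Shi, S.~S. Du, M.~I. Jordan, and W.~J. Su. Understanding the acceleration phenomenon via high-resolution differential equations. \emph{Math. Program.}, 195, 2022.
\bibitem{soudry} D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{J. Mach. Learn. Res.}, 19, 2018.
\bibitem{soules} G.~W. Soules. The rate of convergence of Sinkhorn balancing. \emph{Linear Algebra Appl.}, 150, 1991.
\bibitem{sbc} W.~Su, S.~Boyd, and E.~J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{wang} B.~Wang, Q.~Meng, H.~Zhang, R.~Sun, W.~Chen, Z.-M. Ma, and T.-Y. Liu. Does momentum change the implicit regularization on separable data? arXiv:2110.03891, 2021.
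\bibitem{wu} J.~Wu, P.~L. Bartlett, M.~Telgarsky, and B.~Yu. Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency. \emph{COLT}, 2024.
\end{thebibliography}
}
\end{document}
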